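# Rank adaptation in Bayesian sparse multiple regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty, Bhattacharya and Mallick proposed a horseshoe factorization prior for sparse reduced rank regression. They showed that its fractional posterior has prediction error of order $qr+rs\log p$, for rank $r$ and $s$ active predictors out of $p$, when the number of responses $q$ is fixed. For the same prior we prove a bound of order $qr+m\log p$, where $m\le rs$ is the number of nonzero entries in the left factor. The constants do not depend on $q$ or $r$, and the design needs only bounded column norms. The bound holds for every $q$ when the error covariance is known, and has a version for $q$ proportional to the sample size under an inverse-Wishart prior. It is minimax over matrices with a sparse factor. We also establish two limitations of the prior. Over row-sparse matrices it cannot in general improve on $rs\log p$, and its standard posterior can have error $q^{3/2}$ where the fractional posterior has error $q$.

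**Short title:** Rank adaptation with many responses

## 1 Introduction

Reduced rank regression (Anderson, 1951; Izenman, 1975) shares information across $q$ responses by restricting the coefficient matrix to have rank $r$. The gain is largest when $q$ is much bigger than $r$. When only $s$ of the $p$ predictors are active, Bunea et al. (2012) obtained the prediction error $qr+rs\log p$ for a rank-constrained group lasso. The minimax rate over this class is the smaller quantity $r(q+s)+s\log(ep/s)$ (She, 2017; Ma et al., 2020).

Bayesian methods often avoid choosing $r$ by using too many factors and shrinking the redundant ones. The analyses of Alquier (2013) and Alquier and Ridgway (2020) tune a hyperparameter to the dimensions and lose a logarithmic factor on the low-rank term. Logarithmic factors also appear for spectral Student priors (Dalalyan, 2020; Mai, 2024). Sparsity without rank reduction has been studied by Bai and Ghosh (2018), Ning et al. (2020) and Song and Liang (2023), among others.

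The closest work is Chakraborty et al. (2020), which handles both structures with a prior that has no tuning parameters. Using the fractional posteriors of Bhattacharya et al. (2019), they obtain the rate $qr+rs\log p$. Halverson et al. (2026) give an analogue of this rate for the same prior with sketched data. The theorems of Chakraborty et al. (2020) take $q$ fixed, and their constants depend on $q$. The rate therefore cannot be distinguished from $s\log p$, which is also achieved by fitting each response separately. This leaves open whether the prior adapts to the rank.

In this article we show that it does. The $q-r$ redundant factors incur no logarithmic cost, and sparsity is charged entry by entry in the left factor. With known covariance the result is an oracle inequality for all $n$, $p$ and $q$. With unknown covariance, the $q^2$ covariance parameters do not enter the prediction bound. Two lower bounds then identify what the prior cannot do.

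A lower bound on prior mass cannot give these rates, because the prior mass is too small. We instead compare prior masses at two scales, a principle found in Ghosal et al. (2000), Zhang (2006) and Catoni (2007). The main new step is a bound on this ratio for the factorization prior.

## 2 Model and prior specification

Let $X\in\mathbb R^{n\times p}$ be a fixed design with columns $X_j$, and let
$$Y=XC+E,$$
where $C\in\mathbb R^{p\times q}$ and the rows of $E$ are independent $\mathrm N(0,\Sigma)$. The prior $\Pi_C$ of Chakraborty et al. (2020) sets $C=BA^T$, with $B\in\mathbb R^{p\times q}$ and $A\in\mathbb R^{q\times q}$. The entries of $A$ are standard normal, and the columns of $B$ have horseshoe priors (Carvalho et al., 2010):
$$b_{jh}=\tau_h\xi_{jh},\qquad \xi_{jh}=\lambda_{jh}z_{jh},\qquad z_{jh}\sim \mathrm N(0,1),\qquad \lambda_{jh},\tau_h\sim \mathrm{Ca}_+(0,1).$$
All these variables are independent. When $\Sigma$ is unknown it has an independent inverse-Wishart$(q,I_q)$ prior. The distribution $\Pi_{n,\alpha}(\cdot\mid Y)$ is proportional to the prior times the likelihood raised to the power $\alpha$, so $\alpha=1$ gives the standard posterior.

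We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|_0$ for its number of nonzero entries and $\|\cdot\|_{\max}$ for its largest absolute entry. Expectation over the data is denoted by $\mathbb E_0$.

A *factorization* is a pair $B_0\in\mathbb R^{p\times r}$, $A_0\in\mathbb R^{q\times r}$, with $1\le r\le q$, in which the columns of $A_0$ are linearly independent unit vectors. Its *complexity* is
$$\mathcal R=qr+(\|B_0\|_0+r)L+q\log\frac1{|A_0^TA_0|},\qquad L=\log\{2npq(1+\|B_0\|_{\max})\}.\tag{1}$$
The last term of $\mathcal R$ is nonnegative, and vanishes when $A_0^TA_0=I_r$.

## 3 Concentration results

Our results rest on the following lemma. For $C_0=B_0A_0^T$ and $t>0$, put
$$\Delta=XC-XC_0,\qquad F(t)=\int e^{-t\|\Delta\|_F^2/2}\,\Pi_C(dC).$$

**Lemma 1.** *Suppose $\max_j\|X_j\|^2\le n$. There is an absolute constant $K$ such that, for every factorization and all $0<t_1\le1\le t_2$,*
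$$\log\frac{F(t_1)}{F(t_2)}\le K\mathcal R\log\frac{et_2}{t_1}.$$

The proof is in the supplementary material. No comparable bound holds for $-\log F(1)$ itself. By (S.2) it is at least $(q/2)\log|I_n+XC_0C_0^TX^T/q|$, and by (S.7) it can be of order $q\log p$ even at $C_0=0$. Both costs cancel in the ratio.

We use the following assumptions.

**Assumption 1** (Design matrix). $\max_j\|X_j\|^2\le n$.

**Assumption 2** (True coefficient matrix). $C_0=B_0A_0^T$ for a factorization of complexity $\mathcal R$.

**Assumption 3** (Response covariance). The eigenvalues of $\Sigma_0$ lie in $[a_1,a_2]\subset(0,\infty)$.

**Assumption 4** (Number of responses). $q\le\alpha(1-\alpha)n/48$.

Assumption 1 is a normalization, and any polynomial bound in $n$ would change only constants. Assumption 2 merely fixes notation, since every matrix has a factorization. Assumptions 3 and 4 are needed only when $\Sigma$ is unknown. Let $\mathrm{KL}(C,\Sigma)=\int p_{C,\Sigma}\log(p_{C,\Sigma}/p_{C_0,\Sigma_0})$, where $p_{C,\Sigma}$ is the density of $Y$.

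**Theorem 1.** *Let $\alpha\in(0,1)$, let $\Sigma$ have the inverse-Wishart prior, and suppose Assumptions 1–4 hold. There are $K,c>0$, depending only on $(\alpha,a_1,a_2)$, such that for all $x\ge0$,*
$$\mathbb E_0\,\Pi_{n,\alpha}\big\{n\log|I_q+\Delta^T\Delta/n|>K(\mathcal R+x)\mid Y\big\}\le e^{-x}+2e^{-n/32}.\tag{2}$$
*If $\mathcal R+x\le cn$, then also*
$$\mathbb E_0\,\Pi_{n,\alpha}\big\{\|XC-XC_0\|_F^2>K(\mathcal R+x)\mid Y\big\}\le3e^{-x},\tag{3}$$
$$\mathbb E_0\,\Pi_{n,\alpha}\big\{\mathrm{KL}(C,\Sigma)>K(q^2+\mathcal R+x)\mid Y\big\}\le Ke^{-x}.\tag{4}$$

The loss in (4) dominates the Hellinger and Rényi losses of Chakraborty et al. (2020). For fixed $q$, (4) therefore recovers their rate whenever that rate is $o(n)$. By Markov's inequality, it also replaces their polynomially small exceptional probability by an exponentially small one. The term $q^2$ in (4) accounts for estimating $\Sigma$, and is absent from the prediction bounds (2) and (3).

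When the covariance is known there is no restriction on the dimensions, and the model need not be correct.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\beta=\alpha(1-\alpha)$, fix $\Sigma=I_q$ in the likelihood, and suppose Assumption 1 holds. Let $Y=M+E$, where $M\in\mathbb R^{n\times q}$ is arbitrary and $\mathbb E_0e^{\langle E,Q\rangle}\le e^{\|Q\|_F^2/2}$ for all $Q$. Define*
$$\mathcal O=\inf_{(B_0,A_0)}\big\{\|XB_0A_0^T-M\|_F^2+\mathcal R\log(1/\beta)\big\},$$
*the infimum being over all factorizations. For an absolute constant $K$ and all $x\ge0$,*
$$\mathbb E_0\,\Pi_{n,\alpha}\big\{\|XC-M\|_F^2>K(\mathcal O+x)/\beta\mid Y\big\}\le e^{-x}.$$
*Moreover, the fractional posterior mean $\overline M$ of $XC$ satisfies $\mathbb E_0\|\overline M-M\|_F^2\le2K\mathcal O/\beta$.*

Both theorems are proved in the Appendix. The next corollary makes their rate explicit.

**Corollary 1.** *Let $p\ge\max(n,q,2)$ and $\|C_0\|_2\le p^b$, with $b>0$. Then $C_0$ has a factorization whose complexity is bounded as follows, up to a constant depending only on $b$.*

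*(i) If $C_0=B_0A_0^T$ with $A_0^TA_0=I_r$ and $\|B_0\|_0\le m$, where $m\ge r$, the bound is*
$$qr+m\log p.$$
*Every matrix of rank at most $r$ with at most $s$ nonzero rows qualifies, with $m=rs$.*

*(ii) If $C_0$ has rank $r$ and $s$ nonzero rows, and the ratio of its extreme nonzero singular values is $\varrho$, the bound is*
$$qr\log(2\varrho)+r(s-r+1)\log p.$$

The sparsity term can thus be smaller than $rs\log p$ by a factor of $r$. This happens in (i) when each active predictor enters a bounded number of factors, and in (ii) when $s-r$ is bounded.

### 3.1 Optimality of the rate

For the rest of Section 3 the errors are standard normal and $\Sigma=I_q$ is known. Let $\mathcal C(r,m)$ be the class in Corollary 1(i) with $b=1$. The following routine lower bound shows that the fractional posterior is minimax over this class, without knowledge of $r$ or $m$.

**Proposition 1.** *Let $r\le m\le p^{1/2}$, with $p\ge\max(n,q)$ larger than an absolute constant. Suppose $\phi n\|v\|^2\le\|Xv\|^2\le n\|v\|^2/\phi$ whenever $\|v\|_0\le2m$. Then, for some $c>0$ depending only on $\phi$,*
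$$\inf_{\widehat M}\sup_{C_0\in\mathcal C(r,m)}\mathbb E_0\|\widehat M-XC_0\|_F^2\ge c(qr+m\log p).$$

Over row-sparse matrices, Corollary 1 does not always reach the minimax rate $r(q+s)+s\log(ep/s)$. In the regime $r\asymp q$ of Chakraborty et al. (2020), the gap is a property of the prior.

**Theorem 3.** *For each $\kappa\in(0,1]$ there are $K,c>0$ with the following property. Let $n=p$, $X=n^{1/2}I_p$, $\kappa q\le r\le q$ and $Kq\le s\le p^{1/8}$. There is a matrix $C_0$ of rank at most $r$, with $s$ nonzero rows and $\|C_0\|_{\max}\le1$, such that for every $\alpha\in(0,1]$,*
$$\mathbb E_0\,\Pi_{n,\alpha}\big\{\|XC-XC_0\|_F^2\le c\,rs\log p\mid Y\big\}\le p^{-crs}.$$

In this setting our upper bound is attained, and it exceeds the row-sparse minimax rate by a factor of order $\min(r,\log p)$.

### 3.2 Fractional and standard posteriors

With many responses, the restriction $\alpha<1$ cannot be removed from Theorem 2.

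**Theorem 4.** *Let $C_0=0$ and $q\ge\max\{2,\log(np)\}$. Suppose $\|X_j\|^2=n$ for all $j$ and $\|X^TX\|_F^2\le(np)^2/q$. For an absolute constant $c>0$,*
$$\mathbb E_0\,\Pi_{n,1}\big\{\|XC-XC_0\|_F^2\le c\,q^{3/2}\mid Y\big\}\le e^{-q}.$$

Under the same conditions Theorem 2 gives an error of order $q$ for each fixed $\alpha<1$. The design condition says that the average squared correlation between predictors is at most $1/q$. For independent columns that are uniform on the sphere, it holds with probability at least $1-q/n-q/p$, by Markov's inequality. We do not prove a matching upper bound for the standard posterior.

## Appendix

Lemmas S1–S6 are stated and proved in the supplementary material.

### Proof of Theorem 1

Put $N=\alpha n+q$ and $\Psi=I_q+\alpha(E-\Delta)^T(E-\Delta)$. Under the fractional posterior, $\Sigma$ given $C$ is inverse-Wishart$(N,\Psi)$. The marginal law of $C$ is proportional to $\ell(C)\Pi_C(dC)$, where
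$$\ell(C)=\big(|\Psi|/|\alpha W|\big)^{-N/2},\qquad W=S+I_q/\alpha,\qquad S=E^TE.\tag{5}$$

Let $\mathcal E$ be the event that the singular values of $E\Sigma_0^{-1/2}$ lie in $[n^{1/2}/2,2n^{1/2}]$. It is determined by $S$. Since $q\le n/192$, the Gaussian singular value bounds of Davidson and Szarek (2001) give $\mathrm{pr}(\mathcal E^c)\le2e^{-n/32}$. On $\mathcal E$ the eigenvalues of $W$ lie in $[n/a,an]$, where $a=\max(4/a_1,4a_2+1/\alpha)\ge1$.

Let $\beta=\alpha(1-\alpha)$ and $k=\lfloor\beta n/8\rfloor$. Assumption 4 gives
$$k\ge\max(6q,\beta n/16),\qquad \nu:=N(n-2q-N)/(2n)\ge\beta n/4\ge2k.$$
By Lemma S4, on $\mathcal E$,
$$\mathbb E_0(\ell\mid S)\le|I_q+\Delta^T\Delta/(an)|^{-k},\qquad \mathbb E_0(\ell^{-1}\mid S)\le e^{a\|\Delta\|_F^2}.$$

Let $\mathcal A=\{n\log|I_q+\Delta^T\Delta/n|>y\}$. As $\log(1+z/a)\ge a^{-1}\log(1+z)$ for $z\ge0$, we have $|I_q+\Delta^T\Delta/(an)|^{-k/2}\le e^{-ky/(2an)}$ on $\mathcal A$. Apply Lemma S3 conditionally on $S$, and then Lemma S5. On $\mathcal E$ this gives
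$$\big[\mathbb E_0\{\Pi_{n,\alpha}(\mathcal A\mid Y)\mid S\}\big]^2\le e^{-ky/(2an)}\,\frac{\Phi\{k/(2an)\}}{F(2a)},$$
with $\Phi$ as defined in Section S.1. By (S.5), the ratio is at most $e^{K\mathcal R}$. This proves (2).

Now suppose $\mathcal R+x\le cn$ with $c$ small. Outside the event in (2), every eigenvalue $z$ of $\Delta^T\Delta/n$ is at most one, so $z\le2\log(1+z)$. This proves (3).

For (4), write $\Sigma=\Psi^{1/2}T^{-1}\Psi^{1/2}$, where $T\sim\mathrm{Wishart}(N,I_q)$ is independent of $(Y,C)$. Note that $q\le\mathcal R$. With joint probability at least $1-Ke^{-x}$, we have $\|\Delta\|_F^2\le K(\mathcal R+x)$, and the conclusions of Lemma S6 hold for both $T$ and $\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$.

For small $c$, the singular values of $E-\Delta$ are then of order $n^{1/2}$. Hence the eigenvalues of $\Psi/N$ and of $\Sigma$ are bounded away from zero and infinity. The identity
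$$\Psi-N\Sigma_0=I_q-q\Sigma_0+\alpha(S-n\Sigma_0)+\alpha(\Delta^T\Delta-E^T\Delta-\Delta^TE)$$
gives $n\|\Psi/N-\Sigma_0\|_F^2\le K(q^2+\mathcal R+x)$. Also,
$$n\|\Sigma-\Psi/N\|_F^2\le Kn\|NT^{-1}-I_q\|_F^2\le K(q^2+x).$$
Finally, if $\omega_i$ are the eigenvalues of $\Sigma_0^{-1}\Sigma$, then
$$2\,\mathrm{KL}(C,\Sigma)=\|\Delta\Sigma_0^{-1/2}\|_F^2+n\sum_i(\omega_i-1-\log\omega_i)\le K\big(\|\Delta\|_F^2+n\|\Sigma-\Sigma_0\|_F^2\big).$$
This proves (4). ∎

### Proof of Theorem 2

Choose a factorization that attains $\mathcal O$ within a factor of two, and let $d=\|XC_0-M\|_F^2$. The fractional posterior is proportional to $\ell(C)\Pi_C(dC)$, with
$$\ell(C)=\exp\{\alpha\langle E,XC-M\rangle-\alpha\|XC-M\|_F^2/2\}.$$
The condition on $E$ gives $\mathbb E_0\ell\le e^{-\beta\|XC-M\|_F^2/2}$ and $\mathbb E_0\ell^{-1}\le e^{\|XC-M\|_F^2}$. We also have
$$\|\Delta\|_F^2/2-d\le\|XC-M\|_F^2\le2\|\Delta\|_F^2+2d.$$
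For $\mathcal A=\{\|XC-M\|_F^2>y\}$, Lemma S3 and Lemma 1 therefore yield
$$\{\mathbb E_0\Pi_{n,\alpha}(\mathcal A\mid Y)\}^2\le e^{-\beta y/4+3d}\,\frac{F(\beta/4)}{F(4)}\le\exp\{-\beta y/4+3d+K\mathcal R\log(1/\beta)\},$$
where we used $\beta\le1/4$. This is the tail bound. Integrating it over $x$, and using $\mathcal O\ge1$ and Jensen's inequality, gives the bound for $\overline M$. ∎

## References

Alon, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*. Elsevier.

Alon, N., Frankl, P. and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *Proc. 26th FOCS*.

Alquier, P. (2013). Bayesian methods for low-rank matrix estimation: short survey and theoretical study. arXiv:1306.3862.

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48.

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22.

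Bai, R. and Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. *J. Multivariate Anal.* 167.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Chakraborty, A., Bhattacharya, A. and Mallick, B. K. (2020). Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. *Biometrika* 107. arXiv:1612.00877.

Dalalyan, A. S. (2020). Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

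Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*. Elsevier.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Halverson, B., Guha, S., Bernard, J. and Guhaniyogi, R. (2026). A Bayesian vertical federated learning framework for multivariate reduced-rank high-dimensional regression. arXiv:2609.22654.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30. arXiv:1403.1922.

Mai, T. T. (2024). On properties of fractional posterior in generalized reduced-rank regression. arXiv:2404.17850.

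Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109.

Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* 26.

She, Y. (2017). Selective factor extraction in high dimensions. *Biometrika* 104. arXiv:1403.6212.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66.

Szarek, S. J. (1982). Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*, Iowa City.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

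# Supplementary material

## Convention

The positive constants $K$ and $c$ may change between occurrences. They are absolute, except that they may depend on $\phi$ in the proof of Proposition 1 and on $\kappa$ in the proof of Theorem 3. The symbol $\mathbb E$ denotes expectation over the prior or over auxiliary variables, and $\preceq$ is the positive semidefinite order. We write $U=XB$, with columns $u_h$, and $G=UU^T$.

## S.1 Proof of Lemma 1

A variable $\xi=\lambda z$ has the law of $|z|$ times an independent standard Cauchy variable. Its density $f(x)=\mathbb E[|z|/\{\pi(z^2+x^2)\}]$ therefore satisfies
$$c/(1+x^2)\le f(x)\le1/(\pi x^2),\qquad \mathrm{pr}(|\xi|>x)\le1/x\quad(x>0).\tag{S.1}$$
The next lemma is a variant of the horseshoe concentration bound of Chakraborty et al. (2020), proved in the same way.

**Lemma S1.** *Let $b$ be a column of $B$. For $b_0\in\mathbb R^p$ and $0<\delta\le1$,*
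$$\mathrm{pr}(\|b-b_0\|_{\max}\le\delta)\ge\exp\big[-K(\|b_0\|_0+1)\log\{2p(1+\|b_0\|_{\max})/\delta\}\big].$$

*Proof.* The event $\delta/(4p)\le\tau\le\delta/(2p)$ has probability at least $c\delta/p$. Given such a $\tau$, the coordinates of $b$ are independent. Those outside the support of $b_0$ are all at most $\delta$ in absolute value with probability at least $\{1-1/(2p)\}^p\ge1/2$. Each remaining coordinate has density at least $c\tau/(1+x^2)$. It is therefore within $\delta$ of its target with probability at least $c\tau\delta/(1+\|b_0\|_{\max})^2$. Multiply these bounds. ∎

Fix a factorization, and define
$$H=XC_0C_0^TX^T/q,\qquad G'=\sum_{h>r}u_hu_h^T,\qquad \Phi(t)=\mathbb E|I_n+t(G'+H)|^{-q/2}.$$
We compare $F$ with $\Phi$ from both sides. The redundant columns stay inside $\Phi$, so we never need to estimate the probability that they are small.

**Lemma S2.** *For every $k\times n$ matrix $Z$,*
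$$\int e^{-\|Z\Delta\|_F^2/2}\,d\Pi_C\le\mathbb E|I_k+Z(G'+H)Z^T|^{-q/2};\quad\text{in particular } F(t)\le\Phi(t).\tag{S.2}$$
*For $0<t_1\le t_2$,*
$$\Phi(t_1)\le(t_2/t_1)^{qr}\,\Phi(t_2).\tag{S.3}$$
*Under Assumption 1, for $t\ge1$,*
$$F(t)\ge e^{-K\mathcal R\log(et)}\,\Phi(t).\tag{S.4}$$

*Proof.* **Step 1.** Given $B$, the columns of $ZXC$ are independent $\mathrm N(0,ZGZ^T)$. With $P=I_k+ZGZ^T$, Gaussian integration gives
$$\mathbb E(e^{-\|Z\Delta\|_F^2/2}\mid B)=|P|^{-q/2}\exp\{-q\,\mathrm{tr}(P^{-1}ZHZ^T)/2\}.$$
For $Q\succeq0$ we have $\exp\{\mathrm{tr}(P^{-1}Q)\}\ge|P+Q|/|P|$. The right-hand side above is therefore at most $|I_k+Z(G+H)Z^T|^{-q/2}$. Since $G'\preceq G$, (S.2) follows.

**Step 2.** Let $\theta=t_2/t_1$. The half-Cauchy density is nonincreasing, so a change of variables gives $\mathbb E\psi(\theta^{1/2}\tau)\ge\theta^{-1/2}\mathbb E\psi(\tau)$ for every $\psi\ge0$. Applying this to $\tau_{r+1},\dots,\tau_q$,
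$$\Phi(t_2)\ge\theta^{-(q-r)/2}\,\mathbb E|I_n+t_1G'+\theta t_1H|^{-q/2}.$$
Because $H$ has rank at most $r$, the determinant is at most $\theta^r|I_n+t_1(G'+H)|$. As $(q-r)/2+qr/2\le qr$, (S.3) follows.

**Step 3.** Put $U_0=XB_0/q^{1/2}$ and $\Gamma=A_0^TA_0$, so that $H=U_0\Gamma U_0^T$. Let $\mathcal B$ be the event that the first $r$ columns of $B$ are entrywise within $p^{-1}(nqt)^{-1/2}$ of $B_0/q^{1/2}$. This event is independent of $G'$, and Lemma S1 gives
$$\mathrm{pr}(\mathcal B)\ge\exp\{-K(\|B_0\|_0+r)(L+\log t)\}.$$
On $\mathcal B$, the first $r$ columns of $U$ form a matrix $U_1=U_0+J$, where each column of $J$ has norm at most $(qt)^{-1/2}$. We bound the two factors from Step 1 on this event, with $Z=t^{1/2}I_n$.

For the exponent, the ridge regression identity gives
$$qt\,\mathrm{tr}\{(I_n+tG)^{-1}H\}=\min_A\big\{t\|UA^T-XC_0\|_F^2+\|A\|_F^2\big\}.$$
The choice $A=(q^{1/2}A_0,\,0)$ bounds this by $tq\|JA_0^T\|_F^2+qr\le r^2+qr\le2qr$.

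For the determinant, let $P'=I_n+t(G'+H)$. Then
$$|I_n+tG|\le|P'+tU_1U_1^T|=|P'|\,|I_r+tU_1^TP'^{-1}U_1|.$$
Since $P'\succeq I_n+tU_0\Gamma U_0^T$, we have $tU_0^TP'^{-1}U_0\preceq\Gamma^{-1}$. Also $tJ^TP'^{-1}J\preceq t\|J\|_F^2I_r\preceq I_r$. Hence
$$|I_r+tU_1^TP'^{-1}U_1|\le|3I_r+2\Gamma^{-1}|\le3^r|I_r+\Gamma|/|\Gamma|\le6^r/|\Gamma|,$$
where the last step uses $\mathrm{tr}\,\Gamma=r$. Altogether,
$$F(t)\ge\mathrm{pr}(\mathcal B)\,e^{-qr}\,6^{-qr/2}\,|\Gamma|^{q/2}\,\Phi(t),$$
which implies (S.4). ∎

Combining (S.3) and (S.4), for $0<t_1\le1\le t_2$,
$$\log\{\Phi(t_1)/F(t_2)\}\le K\mathcal R\log(et_2/t_1).\tag{S.5}$$
Lemma 1 follows from (S.5) and (S.2). ∎

## S.2 Numerator and denominator of the posterior

**Lemma S3.** *Let $\Pi$ be a prior and $\ell>0$ a random function of the parameter, with $\mathcal D=\int\ell\,d\Pi<\infty$ almost surely. If $\mathbb E_0\ell^{-1}\le e^{\psi}$ pointwise, where $\psi\ge0$ is nonrandom, then $\mathbb E_0\mathcal D^{-1}\le(\int e^{-\psi}d\Pi)^{-1}$. For every measurable set $\mathcal A$,*
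$$\Big\{\mathbb E_0\Big(\mathcal D^{-1}\int_{\mathcal A}\ell\,d\Pi\Big)\Big\}^2\le\mathbb E_0\mathcal D^{-1}\int_{\mathcal A}\mathbb E_0\ell\,d\Pi.$$

*Proof.* By the Cauchy–Schwarz inequality, $(\int e^{-\psi}d\Pi)^2\le\mathcal D\int e^{-2\psi}\ell^{-1}d\Pi$. Divide by $\mathcal D$ and take expectations to get the first claim. For the second, bound the posterior probability by its square root and apply the Cauchy–Schwarz inequality under $\mathbb E_0$. ∎

The next lemma is what keeps $q^2$ out of (2) and (3). It uses a quantitative form of the superharmonicity of negative powers of Gram determinants, a property studied by Matsuda and Strawderman (2022).

**Lemma S4.** *Let $\ell$ be as in (5), and let $D=\Delta W^{-1/2}$. If $\nu=N(n-2q-N)/(2n)>0$, then*
$$\mathbb E_0(\ell\mid S)\le|I_q+D^TD|^{-\nu/2},\qquad \mathbb E_0(\ell^{-1}\mid S)\le e^{N\|D\|_F^2}.$$

*Proof.* Given $S$, we have $E=OS^{1/2}$, with $O$ uniform on the $n\times q$ matrices with orthonormal columns. Identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^{n+q}$, and set
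$$V=\begin{pmatrix}E\\ \alpha^{-1/2}I_q\end{pmatrix}W^{-1/2}.$$
Then $V^TV=I_q$ and $\ell=|(V-D)^T(V-D)|^{-N/2}$.

**Step 1.** Multiply $V$ and $D$ on the right by an orthogonal matrix, depending only on $S$ and $\Delta$, so that the columns $d_1,\dots,d_q$ of $D$ are orthogonal. Let $h(x_1,\dots,x_q)$ be the conditional expectation of $\ell$ when these columns are replaced by $x_1,\dots,x_q\in\mathbb R^n$.

The last $q$ rows of $V$ keep the determinant bounded away from zero, and $O$ ranges over a compact set. We may therefore differentiate under the expectation. Moreover, $h(0)=1$, and $h$ is invariant under a common orthogonal transformation of its arguments.

Fix $l\le q$. Let $\mathcal H$ be the orthogonal complement of $d_1,\dots,d_{l-1}$ in $\mathbb R^n$, which has dimension at least $n-q+1$. The function $g(x)=h(d_1,\dots,d_{l-1},x,0,\dots,0)$ is radial on $\mathcal H$.

For fixed $V$, the Gram determinant is a factor free of $x$ times $\rho(x)=\|Q(v_l-x)\|^2$. Here $v_l$ is the $l$th column of $V$, and $Q$ projects onto the orthogonal complement of the other $q-1$ shifted columns. Taking derivatives within $\mathcal H$, with $\nabla^2$ the Laplacian and $P_{\mathcal H}$ the projection onto $\mathcal H$,
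$$\|\nabla\rho\|^2\le4\rho,\qquad \nabla^2\rho=2\,\mathrm{tr}(P_{\mathcal H}Q)\ge2(n-2q+2),\qquad \rho\le2(1+\|x\|^2).$$
It follows that
$$\nabla^2\rho^{-N/2}\le-N(n-2q-N)\rho^{-N/2-1}\le-\frac{n\nu}{1+\|x\|^2}\,\rho^{-N/2}.$$
Thus $\nabla^2g\le-n\nu g/(1+\|x\|^2)$.

The function $w(x)=(1+\|x\|^2)^{-\nu/2}$ satisfies the reverse inequality, because $\dim\mathcal H\le n$. Hence $\mathrm{div}(w\nabla g-g\nabla w)\le0$. Integrating over balls centred at zero shows that $g/w$ is nonincreasing in $\|x\|$. Therefore $g(d_l)\le g(0)(1+\|d_l\|^2)^{-\nu/2}$. Applying this for $l=1,\dots,q$ proves the first claim.

**Step 2.** Write a standard Gaussian $n\times q$ matrix as $Z=O(Z^TZ)^{1/2}$. Then $\mathbb E(Z\mid O)=\gamma O$, where by Jensen's inequality
$$\gamma=q^{-1}\mathbb E\,\mathrm{tr}(Z^TZ)^{1/2}\ge\{q^{-1}\mathbb E\,\mathrm{tr}(Z^TZ)^{-1}\}^{-1/2}=(n-q-1)^{1/2}\ge N^{1/2}.$$
Another application of Jensen's inequality gives, for every $n\times q$ matrix $\Theta$,
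$$\mathbb Ee^{\langle O,\Theta\rangle}\le\mathbb Ee^{\langle Z,\Theta\rangle/\gamma}\le e^{\|\Theta\|_F^2/(2N)}.$$

The bound $\log|P|\le\mathrm{tr}P-q$ gives $\ell^{-1}\le\exp(N\|D\|_F^2/2-N\langle V,D\rangle)$. In the original coordinates, $\langle V,D\rangle=\langle O,DW^{-1/2}S^{1/2}\rangle$ and $\|W^{-1/2}S^{1/2}\|_2\le1$. The second claim follows. ∎

**Lemma S5.** *For every integer $k\ge6q$ and every $t>0$,*
$$\int|I_q+t\Delta^T\Delta|^{-k/2}\,d\Pi_C\le\Phi(kt/2).$$

*Proof.* The integrand equals $\mathbb Ee^{-t\|Z\Delta\|_F^2/2}$, where $Z$ is a standard Gaussian $k\times n$ matrix. The matrix $G'+H$ has rank at most $q$. Let $\mu_1,\dots,\mu_q$ be its largest eigenvalues, padded with zeros if $n<q$. By (S.2), it suffices to show that
$$\mathbb E\Big|I_k+t\sum_{i\le q}\mu_iz_iz_i^T\Big|^{-q/2}\le\prod_{i\le q}(1+kt\mu_i/2)^{-q/2}\tag{S.6}$$
for independent $z_i\sim\mathrm N(0,I_k)$.

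Let $\zeta_i$ be the squared distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. These variables are independent $\chi^2_{k-i+1}$. Adding the rank-one terms one at a time shows that the determinant is at least $\prod_i(1+t\mu_i\zeta_i)$. Furthermore,
$$\mathbb E\zeta_i^{-q/2}\le(\mathbb E\zeta_i^{-q})^{1/2}\le(k-3q)^{-q/2}\le(k/2)^{-q/2}.$$
For $\mu>0$, the map $y\mapsto(1+\mu y^{-2/q})^{-q/2}$ has derivative $\mu(y^{2/q}+\mu)^{-q/2-1}$, so it is increasing and concave. Jensen's inequality with $y=\zeta_i^{-q/2}$ now gives (S.6). ∎

**Lemma S6.** *Let $T\sim\mathrm{Wishart}(f,I_q)$, with $f$ real, and let $x\ge0$ satisfy $q+x\le cf$. With probability at least $1-2e^{-x}$, the eigenvalues of $T/f$ lie in $[1/4,4]$ and $f\|T/f-I_q\|_F^2\le K(q^2+x)$.*

*Proof.* In the Bartlett decomposition $T=\Lambda\Lambda^T$, the triangular matrix $\Lambda$ has independent entries: standard normal below the diagonal and $\chi_{f-i+1}$ on it. Their joint law is 1-strongly log-concave. A 1-Lipschitz function of them therefore has variance at most one, and exceeds its mean by $(2x)^{1/2}$ with probability at most $e^{-x}$ (Ledoux, 2001).

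Let $J=\Lambda-f^{1/2}I_q$. We have $\mathbb EJ_{ii}^2\le\mathbb E(\Lambda_{ii}^2-f)^2/f\le2+q$, so $\mathbb E\|J\|_F\le Kq$. Split $J$ into its Gaussian part, its diagonal mean and its centred diagonal. Each has expected operator norm at most $Kq^{1/2}$.

With the stated probability, then, $\|J\|_2^2\le K(q+x)\le f/4$ and $\|J\|_F^2\le K(q^2+x)$. The first bound gives the eigenvalue claim. The Frobenius claim follows from $T-fI_q=f^{1/2}(J+J^T)+JJ^T$. ∎

## S.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* In (i), $B_0=C_0A_0$, so $\|B_0\|_{\max}\le p^b$ and $L$ is of order $\log p$. For a row-sparse matrix, take $A_0$ to consist of its leading right singular vectors.

Part (ii) follows from (i) when $s\ge2r$, so suppose $s<2r$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $C_0$, and choose $r$ rows with maximal Gram determinant. By the Cauchy–Binet formula, this determinant is at least $\sigma_r^{2r}/\binom sr\ge(\sigma_r/2)^{2r}$.

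Take these rows, normalized, as the columns of $A_0$. Each row has norm at most $\sigma_1$, so $|A_0^TA_0|\ge(2\varrho)^{-2r}$. By maximality and Cramer's rule, every other row is a combination of the chosen rows with coefficients in $[-1,1]$. Hence $\|B_0\|_{\max}\le\sigma_1$ and $\|B_0\|_0\le r+r(s-r)$. Substitute these bounds in (1). ∎

*Proof of Proposition 1.* We use two subsets of $\mathcal C(r,m)$, with $\epsilon>0$ small depending on $\phi$.

There are $e^{cm\log p}$ vectors $\omega\in\{0,1\}^p$ with $m$ ones and pairwise Hamming distances at least $m/2$ (Massart, 2007, Lemma 4.10). The first subset consists of the matrices with first column $(\epsilon\log p/n)^{1/2}\omega$ and all other columns zero.

The second subset is needed only when $qr$ exceeds a large constant. Let $r'=\min(r,\lfloor q/2\rfloor)$. There are $e^{cqr'}$ matrices $V\in\mathbb R^{q\times r'}$ with orthonormal columns and pairwise squared Frobenius distances at least $cr'$ (Szarek, 1982). Take the matrices with first $r'$ rows $(\epsilon q/n)^{1/2}V^T$ and all other rows zero.

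The pairwise values of $\|XC-XC'\|_F^2$ are of order $\epsilon m\log p$ in the first subset and $\epsilon qr$ in the second. The Kullback–Leibler divergences are half these values, so Fano's inequality gives both terms of the bound. ∎

## S.4 Proof of Theorem 3

Since $p\ge K^8$, we may take $p$ as large as needed in terms of $\kappa$.

**Step 1: the choice of $C_0$.** We count sign patterns, as in Alon et al. (1985). A family of $M$ real polynomials of degree at most $d$ in $v\le M$ variables has at most $(8edM/v)^v$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Alon, 1995).

Let $0<\epsilon<1/2$ and $k=\lfloor\epsilon rs\rfloor$. Let $\mathcal P$ be the set of matrices $B'A'^T$ with $B'\in\mathbb R^{s\times q}$, $\|B'\|_0\le k$ and $A'\in\mathbb R^{r\times q}$. For a fixed support of $B'$, the $rs$ entries are quadratic polynomials in $k+qr$ variables, and $k+qr\le2\epsilon rs$ when $K\ge1/\epsilon$. The number of sign patterns in $\mathcal P$ is therefore at most
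$$\binom{qs}{k}(8e/\epsilon)^{2\epsilon rs}\le\{e/(\kappa\epsilon)\}^{\epsilon rs}(8e/\epsilon)^{2\epsilon rs}<e^{rs/8},$$
once $\epsilon$ is small in terms of $\kappa$.

By Hoeffding's inequality, a uniform random sign matrix differs from a given pattern in fewer than $rs/4$ places with probability at most $e^{-rs/8}$. Hence there is $\Xi\in\{-1,1\}^{s\times r}$ such that
$$\|\mu\Xi-P\|_F\ge\mu(rs)^{1/2}/2\qquad(P\in\mathcal P,\ \mu>0).$$
Take $\mu^2=(\epsilon/64)\log p$. Let $XC_0$ equal $\mu\Xi$ in its upper left block and zero elsewhere, and put $\mathcal A=\{\|\Delta\|_F^2\le\mu^2rs/16\}$.

**Step 2: the prior mass of $\mathcal A$.** Row $j$ of $XC$ is $\sum_h\xi_{jh}w_h^T$, where $w_h=n^{1/2}\tau_ha_h$ and $a_h$ is the $h$th column of $A$. Condition on $w_1,\dots,w_q$.

Suppose first that $\max_h\|w_h\|\le p^{-1/2}$. Call a pair $(j,h)$ with $j\le s$ large if $|\xi_{jh}|>p^{1/4}$. The other pairs contribute to the first $s$ rows a matrix of Frobenius norm at most $s^{1/2}qp^{-1/4}<\mu(rs)^{1/2}/4$. By Step 1, $\mathcal A$ then requires more than $k$ large pairs. By (S.1), this has probability at most
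$$2^{qs}p^{-\epsilon rs/4}\le p^{-\epsilon rs/8}.$$

Suppose instead that some $\|w_h\|>p^{-1/2}$. By symmetry of $\xi_{jh}$ and (S.1), each row $j>s$ has norm at least one with probability at least $\mathrm{pr}(|\xi|\ge p^{1/2})/2\ge cp^{-1/2}$. The rows are conditionally independent, so $e^{-\|\Delta\|_F^2}$ has conditional mean at most $e^{-cp^{1/2}}$. As $rs\le p^{1/4}$, the probability of $\mathcal A$ is at most
$$\exp(\mu^2rs/16-cp^{1/2})\le p^{-\epsilon rs/8}.$$

**Step 3: the denominator.** By Lemma S1 with $b_0=0$ and $\delta=p^{-1}(nq)^{-1/2}$, the event $\mathrm{tr}\,G\le1$ has probability at least $p^{-K_0q}$, with $K_0$ absolute. Consequently, for an absolute constant $K_1$,
$$F(2)\ge e^{-2\mu^2rs}\,\mathbb E|I_n+4G|^{-q/2}\ge p^{-\epsilon rs/32-K_1q}\ge p^{-\epsilon rs/16},$$
where the last step holds for $s\ge Kq$ with $K$ large.

For every $\alpha\le1$, the function $\ell$ in the proof of Theorem 2 satisfies $\mathbb E_0\ell\le1$ and $\mathbb E_0\ell^{-1}\le e^{\|\Delta\|_F^2}$. Lemma S3 gives
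$$\mathbb E_0\Pi_{n,\alpha}(\mathcal A\mid Y)\le\{\Pi_C(\mathcal A)/F(2)\}^{1/2}\le p^{-\epsilon rs/32}.\qquad∎$$

## S.5 Proof of Theorem 4

Write $u_h=\tau_hv_h$, with $v_h=\sum_j\xi_{jh}X_j$.

**Step 1: an inverse moment.** Let $w\sim\mathrm N(0,I_n)$ and $z_j\sim\mathrm N(0,1)$ be independent, and put $y_j=|z_j|\,|w^TX_j|/n^{1/2}$. The Gaussian and Cauchy characteristic functions give, for $u>0$,
$$\mathbb Ee^{-u^2\|v_1\|^2/2}=\mathbb Ee^{\mathrm iu\,w^Tv_1}=\mathbb E\exp\Big(-un^{1/2}\sum_jy_j\Big).$$
Integration over $u$ yields $\mathbb E\|v_1\|^{-1}=\{2/(\pi n)\}^{1/2}\,\mathbb E(\sum_jy_j)^{-1}$.

The average squared correlation between columns of $X$ is at most $1/2$. The set $\mathcal J$ of ordered pairs with squared correlation at most $3/4$ therefore has $\#\mathcal J\ge p^2/3$. For such pairs $\mathbb E(y_jy_k)^{-1/2}\le K$, because $w^TX_k/n^{1/2}$ has conditional variance at least $1/4$ given $w^TX_j$.

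Since $\sum_jy_j\ge p^{-1}\sum_{\mathcal J}(y_jy_k)^{1/2}$, the arithmetic–harmonic mean inequality gives $\mathbb E(\sum_jy_j)^{-1}\le Kp/\#\mathcal J$. Thus $\mathbb E\|v_1\|^{-1}\le K/(pn^{1/2})$.

**Step 2: the numerator.** Since $C_0=0$,
$$F(t)=\mathbb E|I_n+tG|^{-q/2}\le\mathbb E\Big(1+t\sum_{h<q}\tau_h^2\|v_h\|^2\Big)^{-q/2}.$$
Bound each half-Cauchy density by $2/\pi$, and use $\int_{\mathbb R^{q-1}}(1+\|x\|^2)^{-q/2}dx=\pi^{q/2}/\Gamma(q/2)$. Step 1 and Stirling's formula then give
$$F(t)\le\big\{Kp^{-1}(nqt)^{-1/2}\big\}^{q-1}.\tag{S.7}$$
Let $\mathcal A=\{\|XC\|_F^2\le\epsilon q^{3/2}\}$ and $\tau_0=q^{-1/4}/(pn^{1/2})$. Markov's inequality with $t=1/(\epsilon q^{1/2})$ gives
$$\Pi_C(\mathcal A)\le e^{q/2}F(t)\le e^{q/2}(K\epsilon^{1/2}\tau_0)^{q-1}.$$

**Step 3: the denominator.** After integrating out $A$, the likelihood ratio is
$$\ell(B)=|I_n+G|^{-q/2}\exp\big[\mathrm{tr}\{Y^TG(I_n+G)^{-1}Y\}/2\big].$$
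If $g_i$ are the eigenvalues of $G$, then
$$\mathbb E_0\ell(B)^{-1}=\prod_i\Big\{\frac{(1+g_i)^2}{1+2g_i}\Big\}^{q/2}\le e^{q\|G\|_F^2/2}.$$

Let $\mathcal B$ be the event that all $\tau_h\le\tau_0$ and all $|\xi_{jh}|\le2p$. By (S.1), $\mathrm{pr}(\mathcal B)\ge(c\tau_0)^q$. Given $\mathcal B$, the $\xi_{jh}$ are independent and symmetric, with second moment at most $Kp$ and fourth moment at most $Kp^3$. Hence, for $h\ne l$,
$$\mathbb E(\|u_h\|^4\mid\mathcal B)\le K\tau_0^4p^4n^2=K/q,$$
$$\mathbb E\{(u_h^Tu_l)^2\mid\mathcal B\}\le K\tau_0^4p^2\|X^TX\|_F^2\le K/q^2.$$
Summing gives $\mathbb E(\|G\|_F^2\mid\mathcal B)\le K$. By Jensen's inequality, $\mathbb Ee^{-q\|G\|_F^2/2}\ge(c\tau_0)^q$. The first part of Lemma S3, with parameter $B$, now gives $\mathbb E_0\mathcal D^{-1}\le(c\tau_0)^{-q}$.

Apply the second part of Lemma S3 with parameter $C$. The denominator $\mathcal D$ is unchanged and the likelihood ratio has mean one, so
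$$\{\mathbb E_0\Pi_{n,1}(\mathcal A\mid Y)\}^2\le K^q\epsilon^{(q-1)/2}\tau_0^{-1}.$$
The conditions on $q$ give $\tau_0^{-1}\le e^{2q}$ and $(q-1)/2\ge q/4$. For a sufficiently small absolute constant $\epsilon$, the right-hand side is at most $e^{-2q}$. ∎
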